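# Exact Loss Asymptotics for Wide ReLU Networks on Discontinuous and Random Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the leading term of the population loss of gradient descent in the kernel regime, for ReLU networks of any depth and nonuniform data. Velikanov and Yarotsky predicted this term, with its constant, by a formal calculation. We prove their formula for discontinuous targets in every dimension and extend it to bounded targets of bounded variation. If the data density also jumps across the decision boundary, the constant changes, and we compute it in closed form. For an arbitrary bounded decision region we find the exact order of the loss, and show that the predicted rate holds precisely when the region has finite perimeter. We also prove their formula for Gaussian process targets, for measurable densities, whenever the predicted exponent is below one.

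## 1 Introduction

The loss of a neural network trained by gradient descent often decays like a power of the training time. In the neural tangent kernel (NTK) regime [1], such a law follows if the mass of the target on small eigenvalues of the training operator obeys a power law. Much of the theory of scaling laws starts from this assumption [2–4]. The underlying question is whether the assumption, with its constant, can be derived from the network, the data and the target. The difficulty is that the eigenfunctions are unknown for a general density.

One line of work uses symmetry or equivalence of norms. For uniform spherical data the eigenfunctions are spherical harmonics, and the ReLU eigenvalues are known asymptotically [5,6]. The associated function space is a Sobolev space [6,7], which yields upper bounds on the loss by interpolation but loses the constant. Basri et al. [8] computed eigenfunctions for piecewise constant densities on the circle. For general densities, the theory of Birman and Solomyak [9] gives eigenvalue asymptotics, but not the coefficients of a target.

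A second line of work uses formal high-frequency expansions. Let $\mu$ be a smooth density on $\mathbb R^d$. Suppose that the kernel has a diagonal singularity of degree $\alpha$ with Fourier transform $\tau_x(k)$, and put $p=d+\alpha$. For ReLU networks, $p=d+1$. For a target with jump $[f]$ across a smooth surface $J_f$ with normal $n_x$, Velikanov and Yarotsky [10] predicted that the gradient flow loss satisfies
$$L(t)\sim\frac{\Gamma(1+\xi)}{2\pi}\,(2t)^{-\xi}\int_{J_f}[f]^2\mu^{1-\xi}\,\tau_x(n_x)^{-\xi}\,dS,\qquad \xi=\frac1p. \tag{1.1}$$
For a Gaussian process target whose covariance has a singularity $\zeta_x$ of degree $\beta$, they predicted
$$L(t)\sim\frac{\Gamma(1+\xi)}{2(2\pi)^d\beta}\,(2t)^{-\xi}\int_{\mathbb R^d}\int_{|n|=1}\mu^{1-\xi}\,\widehat\zeta_x(n)\,\tau_x(n)^{-\xi}\,dS\,dx,\qquad \xi=\frac\beta p. \tag{1.2}$$
Both formulas agree with their experiments. The derivation evolves each wave packet at a frozen rate, by a formal stationary phase argument, and to our knowledge neither formula has been proved. Tomasini et al. [11] used related asymptotic methods for densities that vanish on the decision boundary.

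We prove these laws for the iteration
$$h^{(t+1)}=h^{(t)}-\eta\int\Theta(\cdot,y)\bigl(h^{(t)}(y)-f(y)\bigr)\mu(y)\,dy, \tag{1.3}$$
which is population gradient descent at infinite width when $\Theta$ is the NTK. Our starting point is an idea of Wang and Gu [12]. For finite linear classes, they describe learning by the local spectral measure of the target. They bound the learning time from below by its arithmetic mean and from above by its harmonic mean, and neither mean requires the eigenfunctions. For a discontinuous target the two bounds are far apart, since the harmonic mean is zero. We apply the same two quadratic forms to trial functions built at a single length scale, and show that the resulting bounds meet.

We make three contributions. First, Theorem 4.1 proves (1.1) for bounded targets of bounded variation. It also allows the density to take different values $a$ and $b$ on the two sides of the jump, as happens when classes are resampled or reweighted. In that case $\mu^{1-\xi}$ must be replaced by
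$$M(a,b)=\frac{ab\,(b^{-\xi}-a^{-\xi})}{\xi\,(a-b)}=\int_0^1\Bigl(\frac sa+\frac{1-s}b\Bigr)^{\xi-1}ds. \tag{1.4}$$
It follows that decision regions are learned in the order of a weighted perimeter.

Second, Theorem 4.3 gives matching upper and lower bounds for the indicator of any bounded measurable set, provided the density is bounded below near its boundary. The rate $t^{-1/p}$ is the fastest possible, and it is attained exactly by sets of finite perimeter.

Third, Theorem 4.4 proves (1.2) for $\beta<p$, with no continuity assumption on the density. For a target drawn from the randomly initialized ReLU network, the law holds almost surely in every dimension $d\ge3$. We do not prove (1.2) for $\beta\ge p$.

Several tools are classical. Freezing the density at the smoothing scale goes back to Silverman's equivalent kernel [13]. Nonlocal energies that detect perimeters and jumps appear in [14,15]. We also use the Tauberian theorem for Stieltjes transforms [16] and Wiener–Hopf factorization [17]. Table 1 places the results among the closest earlier ones.

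**Table 1.** Results on the spectrum of the training operator and the decay of the loss.

| Work | Setting and conditions | Quantities and conclusions | Main tools |
|---|---|---|---|
| Birman and Solomyak [9] | Weighted kernels with a diagonal singularity | Eigenvalue asymptotics | Localization |
| Bietti and Bach [6] | Deep ReLU kernels; uniform spherical data | Eigenvalues and function space | Spherical harmonics |
| Velikanov and Yarotsky [10] | Smooth densities and smooth jump surfaces | Formal derivation of (1.1) and (1.2) | Wave packets |
| Wang and Gu [12] | Finite linear classes | Learning-time bounds and conditional order | Means of local spectral measures |
| This work | Any depth; discontinuous or vanishing densities; nonsmooth regions | Proof of (1.1), and of (1.2) for $\beta<p$; the weight (1.4); the order for arbitrary regions | Matching variational bounds; Wiener–Hopf factorization |

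Section 2 introduces the kernels and the spectral measure. Section 3 reduces the problem to one length scale. Section 4 proves the three theorems and gives examples, and Section 5 concludes.

## 2 Notation and preliminary results

We first state the assumptions and express the loss through a variational problem. We then verify the assumptions for ReLU networks.

### 2.1 Kernels and data

We write $\widehat u(k)=\int u(x)\exp(-ik\cdot x)\,dx$ and $u_{(r)}=r^{-d}u(\cdot/r)$. The norms of $L^2(dx)$ and $L^2(\mu\,dx)$ are $\|\cdot\|$ and $\|\cdot\|_\mu$. The ball of radius $R$ about the origin is $B_R$, and $dS$ is $(d-1)$-dimensional Hausdorff measure. The constants $C,c,q$ may change from line to line.

The density $\mu\ge0$ is a Borel function with $\sup_x(1+|x|)^j\mu(x)<\infty$ for every $j$. It need not be normalized. Fix $\alpha>0$ with $p=d+\alpha\ge2$, and fix a power of two $m>p$.

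A kernel $\Sigma$ *has the singularity $\zeta$ of degree $\beta$* if
$$\Sigma(x,x+z)=P_x(z)+\zeta_x(z)+o(|z|^\beta)\qquad(z\to0), \tag{2.1}$$
locally uniformly in $x$. Here $P_x$ is a polynomial of degree less than $m$, and $\zeta_x$ is even, homogeneous of degree $\beta$ and smooth away from zero. We require $\zeta_x(z)$ and $\widehat\zeta_x(k)$, $k\ne0$, to be jointly continuous.

The training kernel $\Theta$ is continuous and positive semidefinite, with $\Theta(x,x)\le C(1+|x|)^q$. Its reproducing kernel Hilbert space is $\mathcal H$. We assume the following throughout.

- **(A1)** $\Theta$ has a singularity $\theta$ of degree $\alpha$, and $\tau_x(k):=\widehat\theta_x(k)>0$ for $k\ne0$.
- **(A2)** $\Theta$ is smooth off the diagonal. For $y$ in any compact set and all $x\neq y$,
$$|\nabla_y^m\Theta(x,y)|\le C\bigl(|x-y|^{\alpha-m}+(1+|x|)^q\bigr).$$
- **(A3)** For $R\ge1$, every $h\in C_c^\infty(B_R)$ lies in $\mathcal H$, and $\|h\|_{\mathcal H}\le CR^q\|h\|_{H^{p/2}}$.

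The symbol $\tau_x$ is even and homogeneous of degree $-p$.

### 2.2 Training operator and local spectral measures

Write $\Theta v=\int\Theta(\cdot,y)v(y)\,dy$. The training operator $\mathcal Su=\Theta(\mu u)$ is compact and positive semidefinite on $L^2(\mu)$. We take $h^{(0)}=0$ and $0<\eta<2/\|\mathcal S\|$ in (1.3).

Let $\nu_f$ be the spectral measure of $f$ for $\mathcal S$. Up to normalization and a possible atom at zero, this is the local spectral measure of [12]. Define
$$L_f(t)=\tfrac12\|h^{(t)}-f\|_\mu^2=\tfrac12\int(1-\eta\lambda)^{2t}d\nu_f,\qquad N_f(\lambda)=\nu_f([0,\lambda]),\qquad F_f(\delta)=\int\frac{\delta}{\lambda+\delta}\,d\nu_f .$$
For fixed $\delta>0$, the map $f\mapsto F_f(\delta)^{1/2}$ is a seminorm bounded by $\|f\|_\mu$.

**Proposition 2.1.** *Let $h\in\mathcal H$ and $v=\mu u$ with $u\in L^2(\mu)$. Then*
$$2\int fv-\int\frac{v^2}{\mu}-\frac1\delta\int v\,\Theta v\ \le\ F_f(\delta)\ \le\ \|f-h\|_\mu^2+\delta\|h\|_{\mathcal H}^2 . \tag{2.2}$$
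*Both bounds are attained. In particular, $F_f(\delta)$ is nondecreasing in $\mu$.*

*Proof.* Since $\langle h,\Theta v\rangle_{\mathcal H}=\int hv$, the right side minus the left side equals
$$\|f-h-u\|_\mu^2+\delta\|h-\delta^{-1}\Theta v\|_{\mathcal H}^2 .$$
This vanishes for $u=\delta(\delta+\mathcal S)^{-1}f$ and $h=\delta^{-1}\Theta v$. For this pair the left side is $\langle f,u\rangle_\mu=F_f(\delta)$. Pairing an arbitrary $h$ with the optimal $u$, and conversely, gives (2.2). ∎

This is the usual duality for ridge regression. Restricting $u$ and $h$ to multiples of $f$ gives bounds through the arithmetic and harmonic means of $\nu_f$, respectively.

**Proposition 2.2.** *Let $0<\xi<1$ and $Q\ge0$. If $\delta^{-\xi}F_f(\delta)\to Q\,\pi\xi/\sin\pi\xi$ as $\delta\to0$, then*
$$\lim_{\lambda\to0}\lambda^{-\xi}N_f(\lambda)=Q,\qquad \lim_{t\to\infty}(2\eta t)^{\xi}L_f(t)=\tfrac12\Gamma(1+\xi)\,Q .$$

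*Proof.* We have $N_f(\lambda)\le2F_f(\lambda)\le C\lambda^\xi$. Hence the monotone functions $N^\delta(x)=\delta^{-\xi}N_f(\delta x)$ are bounded by $Cx^\xi$. For $s>0$,
$$\delta^{-\xi}F_f(s\delta)=\int_0^\infty\frac{s\,N^\delta(x)}{(x+s)^2}\,dx .$$
By Helly's theorem and dominated convergence, every subsequential limit of $N^\delta$ has the same Stieltjes transform as $Qx^\xi$. Thus $N^\delta(x)\to Qx^\xi$.

Eigenvalues above $1/\eta$ contribute an exponentially small amount to $2L_f(t)$. The others contribute
$$\int_0^{2t}\Bigl(1-\frac x{2t}\Bigr)^{2t-1}N_f\Bigl(\frac{x}{2\eta t}\Bigr)dx,$$
and dominated convergence finishes the proof. ∎

The same proof applies to gradient flow, with $t$ in place of $\eta t$. It also applies to the mean measure $\mathbb E\nu_f$ of a random target.

### 2.3 Deep ReLU kernels

Consider a fully connected ReLU network with $K\ge2$ layers, weight scale $\sigma_w>0$ and bias scale $\sigma_b>0$. Put $\gamma=\sigma_w^2/2$ and $\Sigma_1=\Theta_1=\sigma_w^2\,x\cdot y+\sigma_b^2$. Let $r_l=\Sigma_l(x,x)^{1/2}$, $r_l'=\Sigma_l(y,y)^{1/2}$ and $\cos\varphi_l=\Sigma_l/(r_lr_l')$. The covariance and the NTK satisfy [1,10]
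$$\Sigma_{l+1}=\gamma\Sigma_l+\sigma_b^2+\frac\gamma\pi r_lr_l'(\sin\varphi_l-\varphi_l\cos\varphi_l),\qquad \Theta_{l+1}=\Sigma_{l+1}+\gamma\Bigl(1-\frac{\varphi_l}\pi\Bigr)\Theta_l . \tag{2.3}$$
Thus $r_l^2=a_l|x|^2+b_l$, with $a_l=\sigma_w^2\gamma^{l-1}$ and $b_l\ge\sigma_b^2$. Omitting the output bias, as in [10], subtracts a constant from the last kernels and affects nothing below. Define
$$G_l(x)=\frac{a_l}{r_l^2}\Bigl(I-\frac{a_l\,xx^\top}{r_l^2}\Bigr),\qquad c_d=2^d\pi^{(d-1)/2}\,\Gamma\Bigl(\frac{d+1}2\Bigr).$$
The matrices $G_l(x)$ are positive definite.

**Proposition 2.3.** *The kernel $\Theta_K$ satisfies (A1)–(A3) with $\alpha=1$ and*
$$\tau_x(k)=\frac{c_d}\pi\sum_{l=1}^{K-1}\frac{\gamma^{K-l}\,\Theta_l(x,x)}{(\det G_l)^{1/2}\,(k^\top G_l^{-1}k)^{(d+1)/2}} . \tag{2.4}$$
*The covariance $\Sigma=\Sigma_K$ has the singularity $\zeta_x(z)=\frac1{3\pi}\sum_{l<K}\gamma^{K-l}r_l^2\,(z^\top G_lz)^{3/2}$ of degree $\beta=3$. It also satisfies*
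$$\Sigma(x,x)\le C(1+|x|)^q,\qquad|\Sigma(x,x+z)-P_x(z)|\le C(1+|x|)^q|z|^\beta\quad(|z|\le1). \tag{2.5}$$

*Proof.* Put $D_l=r_l^2+r_l'^2-2\Sigma_l$. Then $D_1=a_1|x-y|^2$, and
$$2r_lr_l'(1-\cos\varphi_l)=D_l-(r_l-r_l')^2,\qquad D_{l+1}=\gamma D_l-\frac{2\gamma}\pi r_lr_l'(\sin\varphi_l-\varphi_l\cos\varphi_l). \tag{2.6}$$

Write $y=x+z$ and $z=\rho\omega$ with $|\omega|=1$. Suppose that $\Sigma_l$ and $\Theta_l$ are smooth in $(x,\rho,\omega)$ for small $\rho\ge0$, and that $D_l=a_l\rho^2+O(\rho^3)$. By (2.6), $1-\cos\varphi_l$ is $\rho^2$ times a smooth function whose value at $\rho=0$ is $\frac12\omega^\top G_l\omega>0$. Hence $\varphi_l$ is smooth in these variables, and
$$\varphi_l=(z^\top G_lz)^{1/2}+O(\rho^2).$$
Since $\sin\varphi-\varphi\cos\varphi=\varphi^3/3+O(\varphi^5)$, the same hypotheses hold at level $l+1$.

Iterating (2.3) gives the stated $\zeta$, and
$$\theta_x(z)=-\frac1\pi\sum_{l<K}\gamma^{K-l}\,\Theta_l(x,x)\,(z^\top G_lz)^{1/2}.$$
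The Fourier transform of $-|z|$ is $c_d|k|^{-d-1}$ for $k\ne0$. This proves (A1) and (2.4). By (2.6), $D_l\le a_l|z|^2$, so $\varphi_l\le C|z|$ globally. Together with (2.3), this proves (2.5).

Near the diagonal, $\Theta_K(x,y)-\Theta_K(x,x)$ is $\rho$ times a smooth function of $(x,\rho,\omega)$, which gives (A2) there. Now let $y$ be bounded and $|x-y|\ge c$. The angle $\varphi_1$ between $(\sigma_wx,\sigma_b)$ and $(\sigma_wy,\sigma_b)$ stays in a compact subset of $(0,\pi)$. We have $\varphi_{l+1}\le\pi/2$. The inequality $r_{l+1}r_{l+1}'\ge\gamma r_lr_l'+\sigma_b^2$ gives
$$1-\cos\varphi_{l+1}\ge\frac{\gamma r_lr_l'}{r_{l+1}r_{l+1}'}\Bigl(1-\frac{\sin\varphi_l+(\pi-\varphi_l)\cos\varphi_l}{\pi}\Bigr).$$
The prefactor is bounded below, so every $\varphi_l$ stays in a compact subset of $(0,\pi)$. The chain rule then bounds each $y$-derivative of $\Theta_K$ by $C(1+|x|)$. This proves (A2).

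For (A3), note that $1-\varphi_l/\pi=\frac12+\frac1\pi\arcsin(\cos\varphi_l)$, and that $\arcsin$ has nonnegative Taylor coefficients. The Schur product theorem gives $\Theta_{l+1}\succeq\frac\gamma2\Theta_l$. Hence
$$\Theta_K\succeq c\,r_1r_1'\,\kappa(\hat x\cdot\hat y),\qquad \hat x=(\sigma_wx,\sigma_b)/r_1\in\mathbb S^d,$$
where $\kappa$ is the two-layer ReLU NTK on the sphere. Its eigenvalues in even degrees $j$ are positive and of order $(1+j)^{-d-1}$ [5, Proposition 5]. Its function space therefore contains the even part of $H^{p/2}(\mathbb S^d)$, with a bounded embedding.

Given $h\in C_c^\infty(B_R)$, transport $h/r_1$ to the open upper hemisphere and extend it evenly. This multiplies Sobolev norms by at most $CR^q$. For integer orders this follows from the chain rule. For other orders it follows by interpolation, after inserting a cutoff equal to one on $B_R$. This proves (A3). ∎

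## 3 High-frequency localization

We set $\delta=\varepsilon^p$ and show that only frequencies of order $1/\varepsilon$ affect the leading term of $F_f(\delta)$. At this scale the kernel can be frozen. Targets may be random, and expectations can be ignored for deterministic targets.

### 3.1 Reduction to one frequency band

Fix a radially nonincreasing $\chi\in C_c^\infty(B_2)$ equal to one on $B_1$. Put $\chi_j=\chi(2^{-j}\cdot)$, $f_0=\chi_0f$ and $f_j=(\chi_j-\chi_{j-1})f$. We say that $f$ *has order $\beta$* if
$$\mathbb E\int_{|k|\ge s}|\widehat{f_j}|^2\,dk\le C2^{jq}(1+s)^{-\beta}\qquad(j\ge0,\ s\ge0). \tag{3.1}$$
It suffices that $\mathbb E\|f_j\|^2\le C2^{jq}$ and $\mathbb E\|\Delta_z^if_j\|^2\le C2^{jq}|z|^\beta$ for small $z$, where $\Delta_z^i$ is a finite difference of some fixed order $i$. This follows by averaging Plancherel's identity over $|z|\le1/s$.

Fix a radial $\phi\in C_c^\infty(B_1)$ with integral one whose moments of orders $1,\dots,m-1$ vanish. For $R\ge2$ put $\Phi=\phi_{(1/R)}-\phi_{(R)}$.

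**Lemma 3.1.** *Let $f$ have order $\beta\in(0,p)$, and put $\xi=\beta/p$.*

*(a) For all $\delta>0$, $\ \mathbb EF_f(\delta)\le C\delta^\xi$ and $\mathbb EF_{f-\chi_jf}(\delta)\le C2^{-j}\delta^\xi$.*

*(b) Fix $j$ and put $g_\varepsilon=\Phi_{(\varepsilon)}*(\chi_jf)$. For $\varepsilon\le1/R$,*
$$\mathbb E\|g_\varepsilon\|^2\le C_j(R\varepsilon)^\beta,\qquad \mathbb EF_{\chi_jf-g_\varepsilon}(\varepsilon^p)\le C_j\,(R^{-\beta}+R^{\beta-p})\,\varepsilon^\beta .$$

*Proof.* Sum (3.1) over dyadic frequency shells and use (A3). For $0<r\le1$ this gives
$$\mathbb E\|f_j-\phi_{(r)}*f_j\|^2\le C2^{jq}r^\beta,\qquad\mathbb E\|\phi_{(r)}*f_j\|_{\mathcal H}^2\le C2^{jq}r^{\beta-p}. \tag{3.2}$$
Let $\mu_j$ be the supremum of $\mu$ within distance one of the support of the $j$-th cutoff. In (2.2), take $h=\phi_{(r)}*f_j$ with $r^p=\delta/\mu_j$ if $\delta\le\mu_j$, and take $h=0$ otherwise. In both cases,
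$$\mathbb EF_{f_j}(\delta)\le C2^{jq}\mu_j^{1-\xi}\delta^\xi .$$
The numbers $\mu_j$ decay faster than every power of $2^{-j}$, so the triangle inequality proves (a).

For (b), write $\tilde f=\chi_jf$. Then
$$\tilde f-g_\varepsilon=(\tilde f-\phi_{(\varepsilon/R)}*\tilde f)+\phi_{(\varepsilon R)}*\tilde f .$$
Apply (2.2) to the first term with $h=0$, and to the second with $h$ equal to that term. Both claims now follow from (3.2). ∎

By the triangle inequality, it is therefore enough to study $\varepsilon^{-\beta}\mathbb EF_{g_\varepsilon}(\varepsilon^p)$ as $\varepsilon\to0$. We then let $R\to\infty$, and finally $j\to\infty$.

### 3.2 Bounds with a frozen kernel

An *atom* is a compactly supported finite signed measure that annihilates the polynomials of degree less than $m$. We identify integrable functions with measures and write $\|\psi\|_1$ for the total variation. For example, $\Phi$ is an atom. Put
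$$A_{y,\varepsilon}\psi(z)=\varepsilon^{-\alpha}\int\Theta(y+\varepsilon z,\,y+\varepsilon z')\,d\psi(z').$$

**Lemma 3.2.** *Let $J$ be compact and $a>0$. For small $\varepsilon$, all $y\in J$ and all atoms $\psi$ supported in $\overline{B_a}$,*
$$|A_{y,\varepsilon}\psi(z)|\le C\|\psi\|_1\Bigl((1+|z|)^{\alpha-m}+\varepsilon^{m-\alpha}(1+|y+\varepsilon z|)^q\Bigr). \tag{3.3}$$
*Moreover, $A_{y,\varepsilon}\psi\to\theta_y*\psi$ locally uniformly in $z$ and uniformly in $y\in J$.*

*Proof.* For bounded $z$, apply (A1) at the point $y+\varepsilon z$. The atom removes the polynomial part, which gives both the bound and the limit. For $|z|>2a$, expand in $z'$ to order $m-1$ and bound the remainder by (A2). ∎

It follows that $|\theta_y*\psi(z)|\le C(1+|z|)^{\alpha-m}$. This function is integrable because $m-\alpha>d$. Its Fourier transform is $\tau_y\widehat\psi$.

We now superpose atoms, either over a surface or over a set of positive volume. Fix $e\in\{0,1\}$, a compact set $J$, and a measure $\sigma$ on $J$ that gives mass at most $Cr^{d-e}$ to every ball of radius $r$. Fix measurable coefficients with $\mathbb E\,c_\varepsilon(y)^2\le C$. For a family of functions $\psi=(\psi_y)_{y\in J}$, put
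$$\mathcal B_\varepsilon\psi(x)=\varepsilon^{e-d}\int_J\psi_y\Bigl(\frac{x-y}\varepsilon\Bigr)c_\varepsilon(y)\,d\sigma(y).$$
If $|\psi_y(z)|\le C(1+|z|)^{\alpha-m}$, then
$$\sup_x\mathbb E|\mathcal B_\varepsilon\psi(x)|^2\le C,\qquad\mathbb E\|\mathcal B_\varepsilon\psi\|^2\le C\varepsilon^e\sup_y\|\psi_y\|_1. \tag{3.4}$$
Indeed, Minkowski's inequality bounds $(\mathbb E|\mathcal B_\varepsilon\psi(x)|^2)^{1/2}$ by $C\varepsilon^{e-d}\int|\psi_y((x-y)/\varepsilon)|\,d\sigma(y)$. Summing over dyadic shells shows that this expression is bounded. Its integral in $x$ is at most $C\varepsilon^e\sup_y\|\psi_y\|_1$.

Call $\psi$ *simple* if $J$ is a finite disjoint union of compact sets, on each of which $\psi_y$ is one fixed smooth atom.

**Proposition 3.3.** *Let $\psi$ be simple, with atoms supported in $B_a$. Put $v_\varepsilon=\mathcal B_\varepsilon\psi$ and $h_\varepsilon=\mathcal B_\varepsilon\bigl((\theta_y*\psi_y)_y\bigr)$. Let $g_\varepsilon$ satisfy $\mathbb E\|g_\varepsilon\|^2=O(\varepsilon^e)$.*

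*(a) We have*
$$\mathbb EF_{g_\varepsilon}(\varepsilon^p)\le\mathbb E\int\bigl(\mu\,(g_\varepsilon-h_\varepsilon)^2+v_\varepsilon h_\varepsilon\bigr)+o(\varepsilon^e).$$

*(b) Suppose that, for some $c>0$, the volume of $\{z\in B_a:\mu(y+\varepsilon z)<c\}$ tends to zero uniformly in $y\in J$. Then*
$$\mathbb EF_{g_\varepsilon}(\varepsilon^p)\ge\mathbb E\int\Bigl(2g_\varepsilon v_\varepsilon-\frac{v_\varepsilon^2}{\max(\mu,c)}-v_\varepsilon h_\varepsilon\Bigr)-o(\varepsilon^e).$$

*Proof.* Let $\tilde\psi_{y,\varepsilon}$ be uniformly bounded atoms supported in $\overline{B_a}$, with $\sup_y\|\tilde\psi_{y,\varepsilon}-\psi_y\|_1\to0$. Put $\tilde v=\mathcal B_\varepsilon\tilde\psi$ and $\tilde h=\varepsilon^{-p}\Theta\tilde v$. A change of variables and the reproducing property give
$$\tilde h=\mathcal B_\varepsilon\bigl((A_{y,\varepsilon}\tilde\psi_{y,\varepsilon})_y\bigr),\qquad\varepsilon^p\|\tilde h\|_{\mathcal H}^2=\int\tilde v\,\tilde h .$$

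By Lemma 3.2, the difference $A_{y,\varepsilon}\tilde\psi_{y,\varepsilon}-\theta_y*\psi_y$ is a sum of two terms. The first is bounded by $C(1+|z|)^{\alpha-m}$ and tends to zero in $L^1$, uniformly in $y$. The second is bounded by the last term of (3.3). Its contribution to $\tilde h(x)$ has root mean square at most $C\varepsilon^{e+m-p}(1+|x|)^q$.

Let $B$ be a fixed ball containing the supports of $\tilde v$ and $v_\varepsilon$. From (3.4) and $m>p$ we obtain
$$\mathbb E\|\tilde v-v_\varepsilon\|^2+\mathbb E\int(\mu+\mathbf 1_B)\,(\tilde h-h_\varepsilon)^2=o(\varepsilon^e). \tag{3.5}$$
Also, $\mathbb E\|v_\varepsilon\|^2$ and $\mathbb E\|h_\varepsilon\|^2$ are $O(\varepsilon^e)$. For (a), take $\tilde\psi=\psi$, insert $\tilde h$ in (2.2), and use (3.5).

For (b), the trial function must avoid the places where the density is small. Put $Z=\{z\in B_a:\mu(y+\varepsilon z)\ge c\}$. Let $\Pi$ be the $L^2(Z)$ projection of $\psi_y$ onto the polynomials of degree less than $m$, and set
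$$\tilde\psi_{y,\varepsilon}=(\psi_y-\Pi)\,\mathbf 1_Z .$$
This is an atom. The Gram matrix of the monomials on $Z$ tends to their Gram matrix on $B_a$, and the moments of $\psi_y\mathbf 1_Z$ of order less than $m$ tend to zero. Hence $\Pi\to0$ uniformly, and (3.5) applies. The function $\tilde v$ vanishes where $\mu<c$, so $\int\tilde v^2/\mu=\int\tilde v^2/\max(\mu,c)$. Inserting $\tilde v$ in (2.2) proves (b). ∎

### 3.3 The problem across a flat boundary

Near a jump, the frozen problem is one-dimensional. Let $a,b,\tau>0$, $Y=\mathbf 1_{(0,\infty)}$ and $\varrho=aY+b(1-Y)$. Put $S(s)=\int_{z_1<s}\phi(z)\,dz$. This smooth function equals $Y$ outside $[-1,1]$. For $G\in\mathbb RY+L^2(\mathbb R)$, define
$$\mathcal C(G)=\inf_{u\in\mathbb RS+H^{p/2}}\Bigl\{\int\varrho\,(G-u)^2+\frac{\mathcal E(u)}\tau\Bigr\},\qquad\mathcal E(u)=\frac1{2\pi}\int|k|^{p-2}\,|\widehat{u'}|^2\,dk .$$
Then $\mathcal C^{1/2}$ is a seminorm. Let $\mathcal I$ be the Fourier multiplier $|k|^{-p}$.

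**Lemma 3.4.** *(a) With $\xi=1/p$ and $M$ as in (1.4),*
$$\mathcal C(Y)=\frac{\xi}{\sin\pi\xi}\,M(a,b)\,\tau^{-\xi}.$$

*(b) For $G\in L^2$, define*
$$\mathcal U(V)=\int\varrho\,(G-\tau\mathcal IV)^2+\tau V\,\mathcal IV,\qquad\mathcal L(V)=\int2GV-\frac{V^2}\varrho-\tau V\,\mathcal IV .$$
*There are $U_i\in C_c^\infty(\mathbb R)$ such that $\mathcal U(U_i^{(m)})$ and $\mathcal L(U_i^{(m)})$ both tend to $\mathcal C(G)$.*

*Proof.* (a) A dilation reduces the claim to $\tau=1$. By monotonicity in $a$ and $b$, we may assume $a\ne b$. Put
$$W(k)=\frac{a+|k|^p}{b+|k|^p}.$$
Since $p\ge2$, we have $\log W\in H^2(\mathbb R)$. Thus $\log W=\widehat w$ for a real even function $w$ with $(1+|s|)w\in L^1$. Let $w_\pm$ be its restrictions to the two half-lines, and put $W_\pm=\exp\widehat{w_\pm}$.

Expanding the exponentials in convolution powers shows that
$$\widehat{\pi_+}=W_+(0)/W_+,\qquad\widehat{\pi_-}=W_-/W_-(0)$$
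for real signed measures $\pi_+$ on $[0,\infty)$ and $\pi_-$ on $(-\infty,0]$. Each has mass one and a finite first absolute moment. Since $W_+W_-=W$,
$$b\,(a+|k|^p)\,\widehat{\pi_+}=a\,(b+|k|^p)\,\widehat{\pi_-}. \tag{3.6}$$

Define $r=r_++r_-\in L^1\cap L^\infty$ by
$$r_+(s)=-\frac{b}{a-b}\,\pi_+((s,\infty))\,\mathbf 1_{s>0},\qquad r_-(s)=-\frac a{a-b}\,\pi_-((-\infty,s))\,\mathbf 1_{s<0}.$$
Then $(a-b)\,ik\,\widehat{r_+}=b(\widehat{\pi_+}-1)$ and $(a-b)\,ik\,\widehat{r_-}=a(1-\widehat{\pi_-})$. Using (3.6), we find
$$(a+|k|^p)\,\widehat{r_+}+(b+|k|^p)\,\widehat{r_-}=\frac{|k|^p}{ik}.$$
With $u_*=Y-r$ and $V=\varrho r$, this reads $|k|^p\,\widehat{u_*'}=ik\,\widehat V$. Hence $u_*\in S+H^p$, and the bilinear form of $\mathcal E$ satisfies
$$\mathcal E(u_*,u)=\int Vu\qquad(u\in H^{p/2}).$$
This is the Euler–Lagrange equation, so $u_*$ is the minimizer.

The last identity also holds for $u=S$. To see this, apply it to $S-S(\cdot-j)$ and let $j\to\infty$, using $V\in L^1$ and the Riemann–Lebesgue lemma. Therefore
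$$\mathcal C(Y)=\int Vr+\int Vu_*=a\int_0^\infty r=-\frac{ab}{a-b}\int s\,d\pi_+=\frac{ab}{a-b}\int_0^\infty s\,w(s)\,ds .$$
Finally, $|s|=\frac2\pi\int_0^\infty k^{-2}(1-\cos ks)\,dk$ gives
$$\int_0^\infty s\,w(s)\,ds=\frac1\pi\int_0^\infty\frac{\log(1+k^p/b)-\log(1+k^p/a)}{k^2}\,dk=\frac{b^{-\xi}-a^{-\xi}}{\sin\pi\xi}.$$

(b) Let $u\in H^{p/2}$ be the minimizer for $G$, and put $V=\varrho(G-u)$. The Euler–Lagrange equation gives $u=\tau\mathcal IV$. Substitution gives $\mathcal U(V)=\mathcal L(V)=\mathcal C(G)$.

Both functionals are continuous in the norm $\|V\|+\|\mathcal IV\|$. Restricting $\widehat V$ to large compact subsets of $\mathbb R\setminus\{0\}$ approximates $V$ in this norm by functions $U^{(m)}$ with $U\in H^m$. Since $m>p$, the map $U\mapsto U^{(m)}$ is continuous from $H^m$ to this norm. Density of $C_c^\infty$ in $H^m$ finishes the proof. ∎

## 4 Loss asymptotics and learning order

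We now evaluate the bounds of Proposition 3.3. Jumps correspond to $e=1$ and random targets to $e=0$. In both cases the atoms are taken from one countable family: $\psi^0=0$ and $\psi^i=(\nabla^2)^{m/2}u^i$, where $(u^i)_{i\geq1}$ is dense in $C_c^\infty(\mathbb R^d)$.

### 4.1 Discontinuous targets

We use the following facts about $f\in BV_{\rm loc}$ [18, Theorems 2.83, 3.77, 3.78 and Lemma 3.76].

- At each point $y$ of the jump set $J_f$, the functions $f(y+\varepsilon z)$ converge in $L^1_{\rm loc}(dz)$ to $f^-(y)+[f](y)\,Y(n_y\cdot z)$.
- On $J_f$ we have $Df=[f]\,n\,dS$. Outside $J_f$, $|Df|$-almost every point is a Lebesgue point of $f$.
- Up to a null set, $J_f$ is covered by countably many Lipschitz graphs. For a subset $J$ of finite measure, the rescalings of $dS|_J$ about almost every $y\in J$ converge vaguely to surface measure on $n_y^\perp$.

We say that $\mu$ *has traces on $J_f$* if, for $dS$-almost every $y\in J_f$, there are $\mu^\pm(y)\ge0$ with
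$$\mu(y+\varepsilon z)\to\varrho_y(n_y\cdot z)\ \text{ in }L^1_{\rm loc}(dz),\qquad\varrho_y=\mu^+(y)\,Y+\mu^-(y)\,(1-Y).$$
This holds whenever $\mu$ is continuous or locally of bounded variation.

The integral in (1.4) shows that $M(a,a)=a^{1-\xi}$ and
$$\min(a,b)^{1-\xi}\le M(a,b)\le p\,\min(a,b)^{1-\xi}. \tag{4.1}$$
We extend $M$ continuously by zero when $ab=0$.

**Theorem 4.1.** *Let $f\in L^\infty\cap BV_{\rm loc}(\mathbb R^d)$ satisfy $|Df|(B_R)\le CR^q$ for $R\ge1$. Assume that $\mu$ has traces on $J_f$. Put $\xi=1/p$ and*
$$P(f)=\int_{J_f}[f]^2\,M(\mu^+,\mu^-)\,\tau_y(n_y)^{-\xi}\,dS(y).$$
*Then $P(f)<\infty$, and*
$$\lim_{\lambda\to0}\lambda^{-\xi}N_f(\lambda)=\frac{P(f)}\pi,\qquad\lim_{t\to\infty}(2\eta t)^\xi L_f(t)=\frac{\Gamma(1+\xi)}{2\pi}\,P(f).$$
*In particular, (1.1) holds for ReLU networks of every depth and in every dimension.*

*Proof.* By Proposition 2.2, it suffices to show that
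$$\varepsilon^{-1}F_f(\varepsilon^p)\to\frac{\xi}{\sin\pi\xi}\,P(f). \tag{4.2}$$

*Step 1: reduction.* The inequality $\|\Delta_zf_j\|^2\le2\|f\|_\infty|z|\,|Df_j|(\mathbb R^d)$ shows that $f$ has order one. By monotone convergence, $P(\chi_jf)\uparrow P(f)$. By Lemma 3.1(a), both (4.2) and the finiteness of $P(f)$ follow from (4.2) for the functions $\chi_jf$. We may therefore replace $f$ by one of them, so that $f$ has compact support and $\int_{J_f}[f]^2dS<\infty$.

Fix $R$. Put $g_\varepsilon=\Phi_{(\varepsilon)}*f$ and $G(s)=S(Rs)-S(s/R)$. The functions $g_\varepsilon$ are uniformly bounded. At a jump point,
$$g_\varepsilon(y+\varepsilon z)\to[f](y)\,G(n_y\cdot z).$$
At a Lebesgue point of $f$, the limit is zero.

*Step 2: limits of the integrals.* Let $\mathcal R_nu(s)=\int_{n\cdot z=s}u\,dS$ be the Radon transform. Since $\int\Phi=0$, we can write $\Phi=\operatorname{div}\Psi$ with $\Psi\in C_c^\infty$. Then $g_\varepsilon=\varepsilon\,\Psi_{(\varepsilon)}*Df$, and the divergence theorem gives $\mathcal R_n(\Psi\cdot n)=G$. By Fubini's theorem and dominated convergence,
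$$\frac1\varepsilon\int\mu g_\varepsilon^2=\int\Bigl(\int(\mu g_\varepsilon)(y+\varepsilon z)\,\Psi(z)\,dz\Bigr)\cdot dDf(y)\ \longrightarrow\ \int_{J_f}[f]^2\int_{\mathbb R}\varrho_yG^2\,ds\,dS. \tag{4.3}$$

Let $J\subset J_f$ be a finite union of compact subsets of Lipschitz graphs. We use Section 3.2 with $e=1$, $\sigma=dS|_J$ and $c_\varepsilon=1$. Suppose that $\psi_y(z)$ is continuous on $J\times\mathbb R^d$ and bounded by $C(1+|z|)^{\alpha-m}$. For almost every $y\in J$, vague convergence of the rescaled measures gives
$$\mathcal B_\varepsilon\psi(y+\varepsilon z)\to\mathcal R_{n_y}\psi_y(n_y\cdot z). \tag{4.4}$$
The tails in this limit are uniformly small, by the growth bound on $\sigma$.

Next, let $b_\varepsilon$ be uniformly bounded, with $b_\varepsilon(y+\varepsilon z)\to b^y(n_y\cdot z)$ in $L^1_{\rm loc}$ for almost every $y\in J$. Then
$$\frac1\varepsilon\int b_\varepsilon\,\mathcal B_\varepsilon\psi=\int_J\int\psi_y(z)\,b_\varepsilon(y+\varepsilon z)\,dz\,dS\ \longrightarrow\ \int_J\int_{\mathbb R}b^y\,\mathcal R_{n_y}\psi_y\,ds\,dS. \tag{4.5}$$

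For a simple family $\psi$, these limits apply to both $\psi_y$ and $\theta_y*\psi_y$. Put $V_y=\mathcal R_{n_y}\psi_y$ on $J$ and $V_y=0$ on $J_f\setminus J$. The Fourier slice theorem gives
$$\mathcal R_{n_y}(\theta_y*\psi_y)=\tau_y(n_y)\,\mathcal IV_y .$$

Let $J^+\subset J_f$ be the set where both traces exist and are positive. For $y\in J^+$, let $\mathcal C_y,\mathcal U_y,\mathcal L_y$ be the functionals of Section 3.3 with weight $\varrho_y$ and $\tau=\tau_y(n_y)$. In $\mathcal U_y$ and $\mathcal L_y$ the target is $[f](y)G$. If $J^+$ has full measure in $J_f$, then Proposition 3.3(a) and (4.3)–(4.5) give
$$\limsup_{\varepsilon\to0}\varepsilon^{-1}F_{g_\varepsilon}(\varepsilon^p)\le\int_{J_f}\mathcal U_y(V_y)\,dS. \tag{4.6}$$
If $\mu^\pm\ge2c$ on $J$ and the hypothesis of Proposition 3.3(b) holds, we obtain in the same way
$$\liminf_{\varepsilon\to0}\varepsilon^{-1}F_{g_\varepsilon}(\varepsilon^p)\ge\int_J\mathcal L_y(V_y)\,dS. \tag{4.7}$$

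*Step 3: choice of atoms.* We have $\mathcal R_n\psi^i=(\mathcal R_nu^i)^{(m)}$, and $\mathcal R_n$ maps $C_c^\infty(\mathbb R^d)$ continuously onto $C_c^\infty(\mathbb R)$. By Lemma 3.4(b), for every $y\in J^+$,
$$\inf_i\mathcal U_y(\mathcal R_{n_y}\psi^i)\le[f]^2\,\mathcal C_y(G)\le\sup_i\mathcal L_y(\mathcal R_{n_y}\psi^i).$$
The minimum of $\mathcal U_y$ and the maximum of $\mathcal L_y$ over $0\le i\le i_0$ both lie between $0$ and $C[f]^2$. By dominated convergence, a finite $i_0$ achieves the integrals of the infimum and the supremum up to any prescribed error.

For each of the two bounds, partition $J^+$ according to the best index $i\le i_0$. We now discard a set of arbitrarily small $[f]^2dS$-measure. By inner regularity, what remains can be taken to be a finite disjoint union of compact subsets of Lipschitz graphs, each with one best index, on which $\mu^\pm\ge2c>0$. By Egorov's theorem, we can also arrange the hypothesis of Proposition 3.3(b). Thus (4.7) gives
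$$\liminf_{\varepsilon\to0}\varepsilon^{-1}F_{g_\varepsilon}(\varepsilon^p)\ge\int_{J^+}[f]^2\,\mathcal C_y(G)\,dS .$$
If $J^+$ has full measure, (4.6) gives the matching upper bound.

*Step 4: removal of the band.* Write $Y-G=(Y-S(R\,\cdot))+S(\cdot/R)$. This gives
$$\mathcal C_y(Y-G)\le C(R^{-1}+R^{1-p}),$$
uniformly in $y$. Let $R\to\infty$ and use Lemmas 3.1(b) and 3.4(a). We obtain the lower bound in (4.2) in general, and the upper bound when $J^+$ has full measure.

For the general upper bound, replace $\mu$ by $\mu+s\mathbf 1_B$, where $s>0$ and $B$ is an open ball containing the support of $f$. This can only increase $F_f$, and it makes all traces positive. Now let $s\to0$ and use the continuity of $M$. ∎

Only the jumps contribute to the leading term. By (4.1), each jump is weighted, up to a factor $p$, by the side with less data. A jump at the edge of the data, where one trace is zero, contributes nothing.

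Define the learning time $T_\rho(f)=\min\{t:L_f(t)\le\rho\}$.

**Corollary 4.2.** *Let $f$ and $f'$ satisfy the assumptions of Theorem 4.1, with $0<P(f)<P(f')$. Then*
$$T_\rho(f)\sim\frac1{2\eta}\Bigl(\frac{\Gamma(1+1/p)\,P(f)}{2\pi\rho}\Bigr)^p\qquad(\rho\to0),$$
*and $T_\rho(f)<T_\rho(f')$ for all sufficiently small $\rho$.*

*Proof.* The loss is nonincreasing, so the asymptotic formula of Theorem 4.1 can be inverted. ∎

For a ReLU network, doubling the weighted perimeter of a decision region therefore multiplies its asymptotic learning time by $2^{d+1}$.

### 4.2 General decision regions

We next remove all regularity of the boundary. For a bounded measurable set $E$, put
$$\Omega_E(r)=\sup_{|z|\le r}|E\,\triangle\,(E+z)| .$$

**Theorem 4.3.** *Let $E$ be bounded and measurable with $|E|>0$, and let $f=\mathbf 1_E$. Assume that $\mu$ is bounded below by a positive constant near $\partial E$. Then, for all sufficiently large $t$,*
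$$c\,\Omega_E(t^{-1/p})\le L_f(t)\le C\,\Omega_E(t^{-1/p}).$$
*Consequently $L_f(t)\ge c\,t^{-1/p}$, and $t^{1/p}L_f(t)\to\infty$ if $E$ does not have finite perimeter.*

*Proof.* The function $\Omega=\Omega_E$ is subadditive. Hence $\Omega(Ar)\le2A\,\Omega(r)$ for $A\ge1$, and $\Omega(r)\ge cr$ for $r\le1$. We first show that $F_f(\varepsilon^p)$ has the order of $\Omega(\varepsilon)$.

For the upper bound, let $\varepsilon\le1$ and take $h=\phi_{(\varepsilon)}*f$ in (2.2). By (A3) and $p\ge2$,
$$F_f(\varepsilon^p)\le C\varepsilon^p+C\int\min(1,|\varepsilon k|^2)\,|\widehat f|^2\,dk\le C\,\Omega(\varepsilon).$$
The last step averages $\|\Delta_zf\|^2=|E\triangle(E+z)|$ over $|z|\le\varepsilon$. For $\varepsilon>1$, the same bound follows from $F_f\le\|f\|_\mu^2$.

For the lower bound, fix $|z|\le1$ and put
$$u(x)=\sum_{j=0}^m(-1)^j\binom mjf\Bigl(x+\frac{j\varepsilon z}m\Bigr),\qquad v(x)=\sum_{j=0}^m(-1)^j\binom mju\Bigl(x-\frac{j\varepsilon z}m\Bigr).$$
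Since $m$ is a power of two, the inner binomial coefficients are even. The integer $u(x)$ is therefore odd whenever $f(x)\ne f(x+\varepsilon z)$. It follows that
$$\int fv=\|u\|^2\ge|E\triangle(E+\varepsilon z)| .$$
Both $u$ and $v$ are supported within $2\varepsilon$ of $\partial E$. Hence $\int v^2/\mu\le C\|u\|^2$ for small $\varepsilon$.

Let $\psi$ be the atom with mass $(-1)^j\binom mj$ at $jz/m$. Then
$$\varepsilon^{-p}\Theta v(x)=\varepsilon^{-d}\int A_{y,\varepsilon}\psi\Bigl(\frac{x-y}\varepsilon\Bigr)u(y)\,dy .$$
For $x$ and $y$ in a bounded set, the second term of (3.3) is at most a constant times the first. Young's inequality now gives $\varepsilon^{-p}\int v\,\Theta v\le C\|u\|^2$. Inserting a small multiple of $v$ in (2.2) yields $F_f(\varepsilon^p)\ge c\|u\|^2$. Taking the supremum over $z$ gives $F_f(\varepsilon^p)\ge c\,\Omega(\varepsilon)$.

It remains to pass to the loss. On the spectrum, $(1-\eta\lambda)^{2t}\le C/(1+t\lambda)$, so $L_f(t)\le CF_f(1/t)$. For small $\delta$ and all $A\ge1$, the bounds above give $F_f(A\delta)\le CA^{1/p}F_f(\delta)$. Splitting the integral for $F_f(\delta)$ at $\lambda=A\delta$, we obtain
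$$F_f(\delta)\le N_f(A\delta)+\frac2AF_f(A\delta)\le N_f(A\delta)+CA^{1/p-1}F_f(\delta).$$
For a large fixed $A$, this gives $N_f(A\delta)\ge F_f(\delta)/2$. Therefore $L_f(t)\ge cN_f(A/t)\ge cF_f(1/t)$ for large $t$.

Finally, suppose that $\Omega(r)/r$ is bounded along a sequence $r\to0$. Then the difference quotients of $\mathbf 1_E$ are bounded in $L^1$ along that sequence, so $E$ has finite perimeter. ∎

For example, a fractal boundary with $\Omega_E(r)$ of order $r^{d-D}$ gives a ReLU network a loss of order $t^{-(d-D)/(d+1)}$.

### 4.3 Random targets

**Theorem 4.4.** *Let $f$ be a measurable centered Gaussian process with continuous covariance $\Sigma$. Assume that $\Sigma$ has a singularity $\zeta$ of degree $\beta\in(0,p)$ and satisfies (2.5). Put $\xi=\beta/p$ and*
$$Q=\frac1{(2\pi)^d\beta}\int_{\mathbb R^d}\int_{|n|=1}\mu(x)^{1-\xi}\,\widehat\zeta_x(n)\,\tau_x(n)^{-\xi}\,dS\,dx .$$
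*Then $Q<\infty$, and*
$$\lambda^{-\xi}\,\mathbb EN_f(\lambda)\to Q,\qquad(2\eta t)^\xi\,\mathbb EL_f(t)\to\tfrac12\Gamma(1+\xi)\,Q .$$
*If $\Sigma\preceq C\Theta$, both limits also hold almost surely without the expectations.*

*Proof.* By (2.5), the coefficients of $P_x$ grow at most polynomially in $x$. Taylor expansion of the cutoffs shows that the covariances of the $f_j$ satisfy (2.5) uniformly in $j$. It also shows that the covariance of $\chi_jf$ has the singularity $\chi_j^2\zeta$. An $m$-th difference removes the polynomial part, so $\mathbb E\|\Delta_z^mf_j\|^2\le C2^{jq}|z|^\beta$ for small $z$. Thus $f$ has order $\beta$. As in the proof of Theorem 4.1, we may replace $f$ by $\chi_jf$.

Fix $R$ and put $c_\varepsilon=\varepsilon^{-\beta/2}\,\Phi_{(\varepsilon)}*f$. Since $\Phi$ is an atom, (2.1) gives $\mathbb E\,c_\varepsilon(x)^2\le C$ and
$$\mathbb E\,c_\varepsilon(x+\varepsilon z)\,c_\varepsilon(x+\varepsilon z')\to(\zeta_x*\Phi*\Phi)(z-z'). \tag{4.8}$$
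The limit is a covariance function that vanishes at infinity. Its Fourier transform is the nonnegative integrable function $w_x=\widehat\zeta_x\,\widehat\Phi^2$.

We use Section 3.2 with $e=0$, these coefficients $c_\varepsilon$, and Lebesgue measure on a compact set $J$. Let $\psi$ be simple, and set $\psi_x=0$ outside $J$. At density points of $J$, and at all points outside $J$,
$$\mathcal B_\varepsilon\psi(x)-\int\psi_x(z)\,c_\varepsilon(x-\varepsilon z)\,dz\to0$$
in mean square. The same holds for the family $\theta_x*\psi_x$.

Apply Proposition 3.3 to the target $c_\varepsilon$. By (4.8), (3.4) and dominated convergence, the upper bound tends to the integral over $x$ of
$$\mathcal U_x=(2\pi)^{-d}\int\bigl(\mu(x)\,|1-\tau_x\widehat{\psi_x}|^2+\tau_x|\widehat{\psi_x}|^2\bigr)\,w_x\,dk .$$
If $\mu\ge2c$ on $J$, the expression in part (b) tends to the integral over $J$ of
$$\mathcal L_x=(2\pi)^{-d}\int\Bigl(2\operatorname{Re}\widehat{\psi_x}-\frac{|\widehat{\psi_x}|^2}{\mu(x)}-\tau_x|\widehat{\psi_x}|^2\Bigr)\,w_x\,dk .$$
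When $\mu(x)>0$, both are optimized by $\widehat{\psi_x}=\mu(x)/(1+\mu(x)\tau_x)$. Their common optimal value is
$$(2\pi)^{-d}\int\frac{\mu(x)\,w_x(k)}{1+\mu(x)\,\tau_x(k)}\,dk. \tag{4.9}$$
When $\mu(x)=0$, the atom $\psi^0=0$ attains this value.

The optimizer can be approximated in $L^2((1+\tau_x^2)w_x\,dk)$ by smooth even functions compactly supported away from zero. Each of these equals $|k|^m\widehat u$ for a real Schwartz function $u$. Since $m>p$, it can in turn be approximated by the functions $\widehat{\psi^i}$.

We now select atoms as in Step 3 of Theorem 4.1, with Lebesgue measure on the support of $f$ in place of $[f]^2dS$. Lebesgue's differentiation theorem and Egorov's theorem provide the hypothesis of Proposition 3.3(b). It follows that $\mathbb EF_{c_\varepsilon}(\varepsilon^p)$ tends to the integral of (4.9) over $x$.

As $R\to\infty$, $\widehat\Phi\to1$ boundedly on $k\ne0$. For $b>0$,
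$$\int_0^\infty\frac{r^{-1-\beta}}{1+b\,r^{-p}}\,dr=\frac{b^{-\xi}}\beta\,\frac{\pi\xi}{\sin\pi\xi}.$$
Lemma 3.1(b), dominated convergence and polar coordinates therefore give $\delta^{-\xi}\mathbb EF_f(\delta)\to Q\,\pi\xi/\sin\pi\xi$. After the cutoff is removed, Proposition 2.2 proves the limits in expectation.

Suppose now that $\Sigma\preceq C\Theta$. The covariance operator of the Gaussian vector $\delta^{1/2}(\delta+\mathcal S)^{-1/2}f$ then has norm at most $C\delta$. The squared length of this vector is $F_f(\delta)$. Hence
$$\operatorname{Var}F_f(\delta)\le2C\delta\,\mathbb EF_f(\delta),\qquad\operatorname{Var}\bigl(\delta^{-\xi}F_f(\delta)\bigr)=O(\delta^{1-\xi}).$$
The Borel–Cantelli lemma gives almost sure convergence along $\delta=s^j$ for every rational $s\in(0,1)$. Since $F_f$ is monotone, letting $s\uparrow1$ gives the full limit. We then apply Proposition 2.2 to each realization. ∎

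**Corollary 4.5.** *Let $\Theta=\Theta_K$, and let $h_0$ be the Gaussian output of the same network at initialization.*

*(a) For $d\ge3$, the law (1.2) holds almost surely for the target $h_0$, with $\xi=3/(d+1)$.*

*(b) For every $d$, the loss asymptotics of Theorem 4.1 hold almost surely when training starts from $h^{(0)}=h_0$.*

*Proof.* By (2.3), $\Sigma_K\preceq\Theta_K$. Part (a) follows from Proposition 2.3 and Theorem 4.4.

For (b), the first paragraph of the preceding proof shows that $h_0$ has order $3$. It therefore also has order $3/2<p$. Lemma 3.1(a) gives $\mathbb EF_{h_0}(\delta)\le C\delta^{3/(2p)}$. Markov's inequality along $\delta=2^{-j}$ and monotonicity give $F_{h_0}(\delta)=o(\delta^{1/p})$ almost surely. By the triangle inequality, (4.2) holds for $f-h_0$ with the constant $P(f)$. ∎

Part (a) leaves out two dimensions. For $d=1$ and Gaussian data, the constant in (1.2) is infinite, because $\mu^{1-\xi}=\mu^{-1/2}$. The case $d=2$ is the endpoint $\xi=1$, which our argument does not reach.

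### 4.4 Examples

#### 4.4.1 A jump in the density

The weight $M$ can be checked directly in one dimension. Take $\Theta(x,y)=\exp(-|x-y|)$, so that $p=2$, $\tau(k)=2k^{-2}$ and $\|h\|_{\mathcal H}^2=\frac12\int(h^2+h'^2)$. Let $\mu=a\mathbf 1_{(0,1)}+b\mathbf 1_{(-1,0)}$ and $f=\mathbf 1_{(0,1)}$.

The minimizer in (2.2) has an exponential layer on each side of zero. If its value at zero is $s$, the cost to leading order is $\sqrt{\delta/2}\,\bigl(\sqrt a\,(1-s)^2+\sqrt b\,s^2\bigr)$. Minimizing over $s$ gives
$$F_f(\delta)\sim\sqrt{\frac\delta2}\;\frac{\sqrt{ab}}{\sqrt a+\sqrt b}.$$
This agrees with (4.2), since $M(a,b)=2\sqrt{ab}/(\sqrt a+\sqrt b)$ for $p=2$. The jump at $x=1$ has weight $M(a,0)=0$.

#### 4.4.2 A disc under Gaussian data

Take a two-layer ReLU network with $\sigma_w=\sigma_b=1$ and standard Gaussian data in $\mathbb R^2$. Let $f$ be the indicator of the centered disc of radius $R$. On its boundary, (2.4) gives $\tau_x(n_x)=(1+R^2)^{-1/2}$. Theorem 4.1 yields
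$$L_f(t)\sim\frac{\Gamma(4/3)}{(2\pi)^{2/3}}\;R\,(1+R^2)^{1/6}\exp(-R^2/3)\;(2\eta t)^{-1/3}.$$

## 5 Conclusion

We have derived power laws for the population loss of infinitely wide ReLU networks from the architecture, the density and the target. For discontinuous targets, the leading term is a weighted integral of the squared jump. This proves the prediction of Velikanov and Yarotsky and extends it to nonsmooth boundaries and discontinuous densities. For general decision regions, the order of the loss is determined by how much the region changes under small translations. For Gaussian process targets, the predicted law holds whenever its exponent is below one.

The proofs use the local spectral measure of the target and never identify an eigenfunction. They also establish the power law for $N_f$, so they verify a spectral hypothesis used in the analysis of other optimization methods [4].

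The endpoint $\xi=1$ of (1.2) remains open. Another question is the leading term when the density vanishes along the whole decision boundary, where Theorem 4.1 gives only $o(t^{-1/p})$. It would also be useful to know how long these laws persist at a given width and sample size.
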